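\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\NS}{\mathrm{NS}}

\begin{document}
\title{$L^1$ polynomial regression has no quadratic advantage over Fourier concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article compares two measures of the complexity of a concept. The first is the degree needed to approximate it by polynomials in $L^1$, which governs agnostic learning with statistical queries. The second is the degree needed in $L^2$, which can be read off from the Fourier spectrum. The known general comparison between them loses a square. We show that this loss is not inherent. Under every product distribution, and for the Hermite expansion under the Gaussian distribution, a function with values in $[-1,1]$ and $L^1$ error $\varepsilon$ at degree $k$ has Fourier weight at most $25\varepsilon$ above degree $Ck^{1.995}\log(6/\varepsilon)$. The constant $C$ is absolute. The proof rests on a dimension-free bound for an importance sampling second moment and on representations whose parameters are drawn from fixed heavy-tailed laws.

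As a consequence, the general lower bounds for agnostic learning that follow from noise sensitivity improve by a polynomial factor in the exponent. We also obtain a subquadratic Markov inequality in $L^1$ on the hypercube and in Gauss space.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

In many learning tasks the labels are not generated by any concept in the class at hand. An agnostic learner is then asked to predict nearly as well as the best concept. When the inputs are uniform on the hypercube or Gaussian, the standard method for this task is polynomial regression with the absolute loss \citep{KKMS08}. If every concept is close in $L^1$ to a polynomial of degree $k$, this method runs in time $n^{O(k)}$ in dimension $n$.

For statistical query algorithms, and under mild closure conditions on the class, nothing substantially better is possible. This was proved by \cite{DFTWW15} for the hypercube and by \cite{DKPZ21} for the Gaussian distribution, see also \cite{DK26} for the smoothed model. The complexity of agnostic learning is thus determined by the $L^1$ approximate degree. This degree is hard to compute. The $L^2$ approximate degree is far more accessible, since it is given by the Fourier spectrum and is closely tied to noise sensitivity \citep{LMN93,KOS04,BOW10}. Upper bounds pass from $L^2$ to $L^1$ by the Cauchy--Schwarz inequality, and \cite{PSW26} recently sharpened the resulting dependence on the accuracy. Lower bounds have been transferred only at a considerable price. \citet[Theorem~1.5]{DKPZ21} show that a Boolean function $F$ on Gauss space and a polynomial $p$ of degree $k$ satisfy
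\begin{equation}
\label{eq:DKPZ}
\|F-p\|_1\geq \tfrac14\NS_\delta(F)-O(k\sqrt{\delta}),
\end{equation}
where $\NS_\delta$ is the noise sensitivity. At fixed accuracy this bounds the $L^2$ degree by the \textit{square} of the $L^1$ degree. On the hypercube the same relation follows from the Markov inequality of \cite{EI20a}. \cite{DFTWW15} and \cite{HSSV22} avoid the loss for particular classes, by using extremely small low-degree Fourier weight or sample complexity lower bounds. For general concepts the following question has, to the best of our knowledge, remained open: \textit{is the square necessary, that is, can $L^1$ regression succeed at a degree which is only the square root of the degree of Fourier concentration?}

We answer this question in the negative. Theorem~\ref{thm:degrees} states that every function $F$ with values in $[-1,1]$ satisfies
\begin{equation}
\label{eq:main}
\deg_2(F,25\varepsilon)\leq C\,\deg_1(F,\varepsilon)^{1.995}\log(6/\varepsilon).
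\end{equation}
Here $\deg_1$ refers to the mean absolute error and $\deg_2$ to the mean squared error. The constant $C$ depends neither on the dimension nor on the underlying product distribution.

The article makes three contributions. The first is \eqref{eq:main}, together with a version of \eqref{eq:DKPZ} whose error term is $O(k^{1.995}\delta)$. The second concerns learning. At fixed accuracy, Fourier weight above degree $m$ forces statistical query complexity $n^{\Omega(m^{200/399})}$, where the quadratic relation gives $n^{\Omega(m^{1/2})}$. A bound of the same form holds for the width of random feature networks under the absolute loss. In the other direction, Boolean combinations of a fixed number of concepts of $L^1$ degree $k$ can be learnt in time $n^{O(k^{1.995})}$. The third contribution is the inequality behind these results: polynomials of degree $k$ satisfy $\|Lf\|_1\leq Ck^{1.995}\|f\|_1$, where $L$ is the hypercube Laplacian or the Ornstein--Uhlenbeck operator.

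Our approach has a parallel in the analysis of random feature networks in \cite{Gonon21}. An integral $\int G$ can be estimated by sampling from a density $\pi$, at a cost measured by the second moment $\int|G|^2/\pi$. For $\pi$ proportional to $|G|$, which is the type of choice made in \cite{Barron93}, this moment equals $\|G\|_1^2$. Gonon uses a heavy-tailed density which is not adapted to the target. He shows that, when the target is a smoothed function, the second moment and the importance weights can still be bounded without an exponential dependence on the dimension. A second moment of the same form appears in our proof. A polynomial is a smoothed version of another polynomial at every noise level. We let the sampling density depend on only a part of the input, and we bound the resulting second moment by an average over a fixed heavy-tailed law of noise levels. This makes $L^2$ methods available for an $L^1$ problem at a dimension-free cost. The argument is completed by two representations with Cauchy-type random parameters and explicit importance weights.

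Dimension-free Markov inequalities have been studied intensively. The closest earlier work is \cite{EI20a}, where $\|Lf\|_p\leq k^2\|f\|_p$ is proved for all $p\in[1,\infty]$. For $1<p<\infty$ the exponent is improved there to $2-\frac{2}{\pi}\arcsin(2\sqrt{p-1}/p)$, which tends to $2$ as $p\downarrow1$. The use of complex noise parameters and of a conformal map in our proof follows that paper. \cite{EI20b} treat gradients in Gauss space, again with no gain in the exponent at $p=1$. Sharp Gaussian gradient bounds were found by \cite{Kosov26} for even integers $p$ and by \cite{CCLZ26} for $p\geq2$. Below $p=2$ the Hilbert space behaviour breaks down: the square-root gradient bound fails at $p=1$ \citep{CCLZ26}, and the related heat smoothing conjecture fails for $1<p<2$ \citep{Heat26}. We know of no earlier upper bound with an exponent below $2$ at $p=1$, which is the case relevant to classification.

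We do not determine the optimal exponent in \eqref{eq:main}, and we have not optimized the constants. The improvement is asymptotic in the degree. For specific classes, such as intersections of halfspaces, the dedicated lower bounds mentioned above remain stronger than any known general comparison.

Section~\ref{sec:Prelim} introduces the importance sampling second moment and proves two inequalities for it. Section~\ref{sec:Approx} derives the Markov inequality and then \eqref{eq:main}. Section~\ref{sec:Learning} treats learning on the hypercube, and Section~\ref{sec:Gaussian} treats Gaussian marginals.

\subsection{Notation}
We fix
\[
\kappa=\frac{399}{200}=1.995,\qquad \gamma=\frac1\kappa=\frac{200}{399},
\]
and write $\Gamma_d=\{-1,1\}^d$. Three settings are considered:
\begin{itemize}
\item[(C)] $\Gamma_d$ with the uniform distribution and the Fourier--Walsh expansion,
\item[(P)] a product of $d$ probability spaces with the Hoeffding (Efron--Stein) expansion,
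\item[(G)] $\R^d$ with the standard Gaussian distribution and the Hermite expansion.
\end{itemize}
See \cite{ODonnell14} for background. In each setting $f\in L^2$ has an orthogonal decomposition $f=\sum_{\ell\geq0}f_\ell$ into homogeneous parts. We call $f$ a polynomial of degree at most $k$ if $f_\ell=0$ for $\ell>k$. In (P) these are the sums of square-integrable functions of at most $k$ coordinates. Functions are real-valued unless a complex parameter is displayed. For a polynomial $f$ and $\rho\in\C$ we set
\[
T_\rho f=\sum_\ell\rho^\ell f_\ell,\qquad Lf=\sum_\ell \ell f_\ell .
\]
For $\rho\in[0,1]$ the noise operator $T_\rho$ is a Markov operator and contracts every $L^p$ norm. In (C) this holds for $\rho\in[-1,1]$. For a function $F$ with values in $\{-1,1\}$ we put
\begin{equation}
\label{eq:NS}
\NS_\delta(F)=\tfrac12\E[F\,(F-T_{1-\delta}F)]=\tfrac12\sum_\ell\big(1-(1-\delta)^\ell\big)\|F_\ell\|_2^2 .
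\end{equation}
This is the probability that $F$ differs on two $(1-\delta)$-correlated inputs. Finally, $\deg_1(F,\varepsilon)$ is the least degree of a polynomial $p$ with $\|F-p\|_1\leq\varepsilon$, and $\deg_2(F,\varepsilon)$ is the least integer $m\geq0$ with $\sum_{\ell>m}\|F_\ell\|_2^2\leq\varepsilon$.

\section{Importance sampling on the hypercube: preliminary results}
\label{sec:Prelim}

In this section we work in setting (C) and identify a function $g$ on $\Gamma_d$ with its multilinear extension. Thus $T_\rho g(x)=g(\rho x)$. For $S\subset\{1,\ldots,d\}$ we write $\partial_S=\prod_{j\in S}\partial_j$.

Let $X$ be uniform on $\Gamma_d$ and let $t\in[0,1]$. Let $Y$ be obtained from $X$ by replacing each coordinate by $0$ independently with probability $t$, and let $J(Y)$ be the set of erased coordinates. The restriction of $g$ determined by $Y$ is the function
\[
g_Y(\sigma)=\sum_{S\subset J(Y)}\partial_Sg(Y)\prod_{j\in S}\sigma_j,\qquad \sigma\in\{-1,1\}^{J(Y)} .
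\]
We define
\begin{equation}
\label{eq:Q}
Q_t(g)=\E\big[\|g_Y\|_2\big]=\E\big[\E[g(X)^2\,|\,Y]^{1/2}\big].
\end{equation}
By the Cauchy--Schwarz inequality,
\[
Q_t(g)^2=\inf\left\{\E\left[\frac{g(X)^2}{\pi(Y)}\right]\,:\,\pi>0,\ \E[\pi(Y)]=1\right\}.
\]
Hence $Q_t(g)^2$ is the smallest importance sampling second moment among densities which cannot see the erased coordinates. We have $\|g\|_1\leq Q_t(g)\leq\|g\|_2$, with equality on the left for $t=0$ and on the right for $t=1$.

Let $\Xi$ be a random variable with the discrete Pareto law
\begin{equation}
\label{eq:Xi}
\P(\Xi=6^j)=\frac57\left(\frac27\right)^{j-1},\qquad j=1,2,\ldots .
\end{equation}
Its mean is infinite. Since $6^\gamma<2.46$, it has the fractional moment
\begin{equation}
\label{eq:XiMoment}
\E[\Xi^\gamma]=\frac{5\cdot6^\gamma}{7-2\cdot6^\gamma}<6 .
\end{equation}

The next result bounds $Q_t$ from above and from below by $L^1$ norms. Neither the dimension nor the degree appears in it.

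\begin{theorem}
\label{thm:Q}
Let $f\colon\Gamma_d\to\R$ satisfy $\|f\|_1=1$ and let $t\in(0,1)$. Then
\begin{equation}
\label{eq:Qupper}
\log Q_t(f)\leq\E\big[\log\|T_{1-t+t\Xi}f\|_1\big].
\end{equation}
Moreover, for every $\rho\in\C$ with $|\rho|\leq1$,
\begin{equation}
\label{eq:Qlower}
\|T_{1-t+t\rho}f\|_1\leq Q_t(f)^{2|\rho|^2}.
\end{equation}
\end{theorem}

\begin{remark}
The only external input is the hypercontractive inequality of \cite{Bonami70}: every real function $h$ on a hypercube satisfies
\begin{equation}
\label{eq:Bonami}
\|T_{\sqrt u}h\|_2\leq\|h\|_{1+u},\qquad u\in[0,1].
\end{equation}
Combining hypercontractivity with H\"older's inequality is the classical way to compare the $L^1$ and $L^2$ norms of a polynomial, see \citet[Chapter~9]{ODonnell14}. We apply this combination inside random restrictions and iterate it over increasing erasure probabilities. The iteration produces the law \eqref{eq:Xi}.
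\end{remark}

\begin{proof}
For $u\in[0,1]$ and $g\colon\Gamma_d\to\R$ set
\[
Q_{t,u}(g)=\E\big[\|T_{\sqrt u}g_Y\|_2\big]=\E\bigg[\Big(\sum_{S\subset J(Y)}u^{|S|}\,(\partial_Sg(Y))^2\Big)^{1/2}\bigg].
\]
This quantity is non-decreasing in $u$, and $Q_{t,1}=Q_t$.

\textit{Step 1: interpolation.} Let $\vartheta=2u/(1+u)$, so that $\frac1{1+u}=(1-\vartheta)+\frac\vartheta2$. By \eqref{eq:Bonami} and H\"older's inequality,
\[
\|T_{\sqrt u}g_Y\|_2\leq\|g_Y\|_1^{1-\vartheta}\|g_Y\|_2^{\vartheta}.
\]
We take expectations, apply H\"older's inequality once more and use $\E[\|g_Y\|_1]=\|g\|_1$. This gives
\begin{equation}
\label{eq:interp}
Q_{t,u}(g)\leq\|g\|_1^{1-\vartheta}\,Q_t(g)^{\vartheta}.
\end{equation}

\textit{Step 2: proof of \eqref{eq:Qlower}.} For $J\subset\{1,\ldots,d\}$ let $T^J_\rho$ be the operator which multiplies the Fourier coefficient of a set $S$ by $\rho^{|S\cap J|}$. For $J=J(Y)$ we have $\E[\rho^{|S\cap J|}]=(1-t+t\rho)^{|S|}$, and so $T_{1-t+t\rho}f$ is the average of $T_\rho^Jf$ over $J$. Therefore
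\[
\|T_{1-t+t\rho}f\|_1\leq\E\big[\|T^J_\rho f\|_1\big]=\E\big[\|T_\rho f_Y\|_1\big]\leq\E\big[\|T_\rho f_Y\|_2\big]=Q_{t,|\rho|^2}(f),
\]
where the last equality is Parseval's identity. Now \eqref{eq:Qlower} follows from \eqref{eq:interp} with $u=|\rho|^2$, because $\vartheta\leq2|\rho|^2$ and $Q_t(f)\geq\|f\|_1=1$.

\textit{Step 3: changing the erasure probability.} Let $0<s<s'<1$ and $r=(1-s')/(1-s)$. We claim that every $g$ satisfies
\begin{equation}
\label{eq:thinning}
Q_s(T_rg)\leq Q_{s',\,r^2s/s'}(g).
\end{equation}
Let $Y$ have erasure probability $s$. Obtain $Y'$ from $Y$ by erasing each remaining coordinate independently with probability $1-r$. Then $Y'$ has erasure probability $s'$. Given $Y$, the coordinates of $Y'$ are independent and $\E[Y'\,|\,Y]=rY$. Multilinearity therefore yields
\[
\partial_S(T_rg)(Y)=r^{|S|}(\partial_Sg)(rY)=\E\big[r^{|S|}\partial_Sg(Y')\,\big|\,Y\big].
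\]
By Jensen's inequality for the Euclidean norm,
\[
Q_s(T_rg)\leq\E\bigg[\Big(\sum_{S\subset J(Y)}r^{2|S|}(\partial_Sg(Y'))^2\Big)^{1/2}\bigg].
\]
Given $Y'$, the set $J(Y)$ contains each element of $J(Y')$ independently with probability $s/s'$. We condition on $Y'$ and use the concavity of the square root. The right-hand side is then at most
\[
\E\bigg[\Big(\sum_{S\subset J(Y')}(r^2s/s')^{|S|}(\partial_Sg(Y'))^2\Big)^{1/2}\bigg],
\]
which proves \eqref{eq:thinning}.

\textit{Step 4: proof of \eqref{eq:Qupper}.} For $j\geq0$ define
\[
\rho_j=1-t+6^jt,\qquad t_j=\frac{6^jt}{\rho_j},\qquad g_j=T_{\rho_j}f .
\]
Then $t_0=t$, $g_0=f$ and $1-t_j=(1-t)/\rho_j$. For $s=t_j$ and $s'=t_{j+1}$ we get $r=\rho_j/\rho_{j+1}$. Hence $T_rg_{j+1}=g_j$ and $r^2s/s'=r/6\leq1/6$. We apply \eqref{eq:thinning} and then \eqref{eq:interp} with $u=1/6$, for which $\vartheta=2/7$. This gives
\[
Q_{t_j}(g_j)\leq Q_{t_{j+1},1/6}(g_{j+1})\leq\|g_{j+1}\|_1^{5/7}\,Q_{t_{j+1}}(g_{j+1})^{2/7}.
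\]
After $m$ iterations we arrive at
\begin{equation}
\label{eq:iterated}
\log Q_t(f)\leq\sum_{j=1}^m\frac57\left(\frac27\right)^{j-1}\log\|g_j\|_1+\left(\frac27\right)^m\log Q_{t_m}(g_m).
\end{equation}
Since $1\leq\rho_j\leq6^j$ and $f=T_{1/\rho_j}g_j$, we have
\[
1\leq\|g_j\|_1\leq Q_{t_j}(g_j)\leq\|g_j\|_2\leq6^{jd}\|f\|_2 .
\]
Thus the last term in \eqref{eq:iterated} tends to $0$ as $m\to\infty$, and the sum converges to the right-hand side of \eqref{eq:Qupper}.
\end{proof}

\section{Polynomial approximation bounds}
\label{sec:Approx}

In Section~\ref{subsec:Markov} we use Theorem~\ref{thm:Q} to control the noise operator on polynomials of low degree. In Section~\ref{subsec:Degrees} we deduce the comparison of approximate degrees.

\subsection{Bounds for the noise operator}
\label{subsec:Markov}

Contractivity of $T_\rho$ on $[-1,1]$ alone gives $\|T_{1+z}f\|_1\leq\exp(Ck|z|^{1/2})\|f\|_1$ for polynomials of degree $k$. The following theorem replaces $1/2$ by $\gamma>1/2$.

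\begin{theorem}
\label{thm:growth}
Let $k\geq1$ and let $f\colon\Gamma_d\to\R$ have degree at most $k$. Then
\begin{equation}
\label{eq:growth}
\|T_{1+z}f\|_1\leq\exp\big(500\,k\,|z|^\gamma\big)\|f\|_1\qquad\text{for all }z\in\C .
\end{equation}
Moreover,
\begin{equation}
\label{eq:Markov}
\|Lf\|_1\leq e\,(500k)^{\kappa}\|f\|_1 .
\end{equation}
\end{theorem}

\begin{remark}
The proof bounds the best constant in \eqref{eq:growth} in terms of itself. By Theorem~\ref{thm:Q}, on rays at a small angle $\theta$ from the negative axis the growth constant is smaller by a factor of order $\theta^2$. Any other value $T_{1+z}f$ is a weighted average of the features $T_{1+\xi}f$, where $\xi$ lies on these rays and is a power of a Cauchy variable. The weights cost a factor of order $1/\theta$. For small $\theta$ the product of the two factors is less than one.

No such statement holds in the uniform norm. If $P_k$ is the Chebyshev polynomial and $f(x)=P_k(\frac1d\sum_jx_j)$, then $\|f\|_\infty=1$ and $Lf(1,\ldots,1)\to k^2$ as $d\to\infty$.
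\end{remark}

\begin{proof}
We may assume $\|f\|_1=1$. Set $\phi(z)=\log\|T_{1+z}f\|_1\in[-\infty,\infty)$.

\textit{Step 1: a bound for large $|z|$.} The map $w\mapsto w^kT_{(w+1/w)/2}f$ is a polynomial in $w$. For $|w|=1$ its $L^1$ norm is at most $1$, because then $(w+1/w)/2\in[-1,1]$. By the maximum principle the same bound holds for $|w|\leq1$. Every $\rho\in\C$ equals $(w+1/w)/2$ for some $w$ with $0<|w|\leq1$, and $|1/w|=|2\rho-w|\leq2|\rho|+1$. Hence $\|T_\rho f\|_1\leq(2|\rho|+1)^k$. For $x\geq1/2$ we have $\log(3+2x)\leq2\sqrt x\leq3x^\gamma$, and so
\begin{equation}
\label{eq:largez}
\phi(z)\leq3k|z|^\gamma\qquad\text{for }|z|\geq1/2 .
\end{equation}
Define
\[
a=\sup_{x>0}\frac{\phi(x)}{x^\gamma}.
\]
We have $a\geq0$, since $T_{1/(1+x)}$ is a contraction. For $x\leq1/2$ we have $\|T_{1+x}f\|_1\leq1+C_fx$ with a constant depending on $f$. Together with $\gamma<1$ and \eqref{eq:largez} this shows $a<\infty$.

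\textit{Step 2: a bound near the negative axis.} By \eqref{eq:Qupper} and \eqref{eq:XiMoment}, every $t\in(0,1)$ satisfies
\begin{equation}
\label{eq:Qa}
\log Q_t(f)\leq\E\big[\phi(t(\Xi-1))\big]\leq6at^\gamma .
\end{equation}
Let $\theta=1/50$ and consider the cone
\[
\mathcal K=\{-xe^{i\alpha}\,:\,x\geq0,\ |\alpha|\leq\theta\}.
\]
For $z=-xe^{i\alpha}\in\mathcal K$ with $0<x\leq1/2$ choose
\[
t=\frac{x}{\cos\alpha}\in(0,1),\qquad\rho=1-e^{i\alpha}\cos\alpha=-ie^{i\alpha}\sin\alpha .
\]
Then $1-t+t\rho=1+z$ and $|\rho|\leq\theta$. From \eqref{eq:Qlower} and \eqref{eq:Qa} we obtain
\[
\phi(z)\leq12\,\theta^2a\left(\frac{x}{\cos\theta}\right)^{\gamma}\leq0.005\,a\,|z|^\gamma .
\]
Set $b=\max(5a/6,\,500k)$. The last estimate, \eqref{eq:largez} and $\phi(0)=0$ give
\begin{equation}
\label{eq:cone}
\phi(z)\leq0.006\,b\,|z|^\gamma\qquad\text{for all }z\in\mathcal K .
\end{equation}

\textit{Step 3: a representation with Cauchy parameters.} Let $\beta=2(\pi-\theta)/\pi$. The principal branch $\zeta\mapsto\zeta^\beta$ maps the open right half-plane onto $\C\setminus\mathcal K$ and the imaginary axis onto the boundary of $\mathcal K$. We have
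\[
\cos(\gamma(\pi-\theta))=\sin\left(\frac{8-\pi}{798}\right)>0.006 ,
\]
and therefore
\begin{equation}
\label{eq:weight}
\mathrm{Re}\,\zeta^{\beta\gamma}\geq0.006\,|\zeta|^{\beta\gamma}\qquad\text{for }\mathrm{Re}\,\zeta\geq0 .
\end{equation}
Consider
\[
H(\zeta)=\exp(-b\,\zeta^{\beta\gamma})\,T_{1+\zeta^\beta}f .
\]
This function takes values in a finite-dimensional space. It is holomorphic in the open right half-plane and continuous on its closure. It is bounded by \eqref{eq:weight}, because $b>0$ and $T_{1+z}f$ is a polynomial in $z$. The Poisson formula hence gives
\begin{equation}
\label{eq:CauchyRep}
H(\zeta)=\E\big[H\big(i(\mathrm{Im}\,\zeta+Z\,\mathrm{Re}\,\zeta)\big)\big],
\end{equation}
where $Z$ is a standard Cauchy variable. By \eqref{eq:cone} and \eqref{eq:weight} we have $\|H\|_1\leq1$ on the imaginary axis. Thus \eqref{eq:CauchyRep} yields $\|H(\zeta)\|_1\leq1$ on the whole half-plane, which implies $\phi(z)\leq b|z|^\gamma$ outside $\mathcal K$. In view of \eqref{eq:cone},
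\begin{equation}
\label{eq:everywhere}
\phi(z)\leq b|z|^\gamma\qquad\text{for all }z\in\C .
\end{equation}

\textit{Step 4: conclusion.} On the positive axis \eqref{eq:everywhere} says that $a\leq\max(5a/6,500k)$. Since $a$ is finite, this forces $a\leq500k$. Hence $b=500k$, and \eqref{eq:everywhere} is \eqref{eq:growth}.

The derivative of $z\mapsto T_{1+z}f$ at $0$ is $Lf$. On the circle $|z|=(500k)^{-\kappa}$ we have $\|T_{1+z}f\|_1\leq e$. Cauchy's estimate now gives \eqref{eq:Markov}.
\end{proof}

Two standard devices carry \eqref{eq:Markov} over to the other settings: randomization (see \citet[Chapter~10]{ODonnell14}) and the central limit argument of \cite{Beckner75}. From now on we write
\begin{equation}
\label{eq:Lambda}
\Lambda_k=2e\,(500k)^\kappa .
\end{equation}

\begin{corollary}
\label{cor:Markov}
In each of the settings (C), (P) and (G), every polynomial $f$ of degree at most $k$ satisfies $\|Lf\|_1\leq\Lambda_k\|f\|_1$.
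\end{corollary}

\begin{proof}
The case $k=0$ is trivial, and (C) is covered by Theorem~\ref{thm:growth}.

In (P) we have $Lf=\sum_j(f-E_jf)$, where $E_j$ integrates out the $j$-th coordinate. Let $X^{+}$ and $X^{-}$ be independent samples from the product distribution. For $\sigma\in\Gamma_d$ let $X^\sigma$ take its $j$-th coordinate from $X^{+}$ if $\sigma_j=1$ and from $X^-$ otherwise. The random function $g(\sigma)=f(X^\sigma)$ on $\Gamma_d$ has degree at most $k$. For fixed $\sigma$ the vectors $X^\sigma$ and $X^{-\sigma}$ are independent samples from the product distribution. If $\sigma^{(j)}$ denotes $\sigma$ with the $j$-th sign reversed, it follows that
\[
\E[Lg(\sigma)\,|\,X^\sigma]=\frac12\sum_j\E\big[g(\sigma)-g(\sigma^{(j)})\,\big|\,X^\sigma\big]=\frac12Lf(X^\sigma).
\]
Jensen's inequality and \eqref{eq:Markov} give
\[
\|Lf\|_1\leq2\,\E[\|Lg\|_1]\leq\Lambda_k\E[\|g\|_1]=\Lambda_k\|f\|_1 .
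\]

In (G) write $f(y)=\sum_{|\alpha|\leq k}c_\alpha\prod_{i=1}^d\mathrm{He}_{\alpha_i}(y_i)$ with the monic Hermite polynomials $\mathrm{He}_\ell$. Let $m>k$, let $e_\ell$ be the elementary symmetric polynomials on $\Gamma_m$ and put $S_m=e_1/\sqrt m$. The identity $e_1e_\ell=(\ell+1)e_{\ell+1}+(m-\ell+1)e_{\ell-1}$ shows that $\ell!\,m^{-\ell/2}e_\ell=K_{m,\ell}(S_m)$, where $K_{m,0}=1$, $K_{m,1}(s)=s$ and
\[
K_{m,\ell+1}(s)=sK_{m,\ell}(s)-\ell\Big(1-\frac{\ell-1}{m}\Big)K_{m,\ell-1}(s).
\]
In particular, the coefficients of $K_{m,\ell}$ converge to those of $\mathrm{He}_\ell$ as $m\to\infty$. On $(\Gamma_m)^d$ define
\[
f^{(m)}(x^1,\ldots,x^d)=\sum_{|\alpha|\leq k}c_\alpha\prod_{i=1}^dK_{m,\alpha_i}(S_m(x^i)).
\]
The term with index $\alpha$ is homogeneous of degree $|\alpha|$, so $L$ multiplies it by $|\alpha|$. Each moment of $S_m$ is bounded in $m$. The central limit theorem therefore gives $\|f^{(m)}\|_1\to\|f\|_1$ and $\|Lf^{(m)}\|_1\to\|Lf\|_1$. It remains to apply \eqref{eq:Markov} to $f^{(m)}$.
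\end{proof}

\subsection{Bounds for approximate degrees}
\label{subsec:Degrees}

We can now prove the main result. Let $C_{\mathrm{deg}}=256\,e\cdot500^\kappa$.

\begin{theorem}
\label{thm:degrees}
Consider any of the settings (C), (P) and (G). Let $F$ be a measurable function with values in $[-1,1]$ and let $\varepsilon\in(0,1]$. Then
\begin{equation}
\label{eq:degrees}
\deg_2(F,25\varepsilon)\leq C_{\mathrm{deg}}\,\deg_1(F,\varepsilon)^{\kappa}\log(6/\varepsilon).
\end{equation}
If $F$ takes values in $\{-1,1\}$, then every polynomial $p$ of degree at most $k$ and every $\delta\in(0,1/2]$ also satisfy
\begin{equation}
\label{eq:NSbound}
\|F-p\|_1\geq\NS_\delta(F)-2\Lambda_k\delta .
\end{equation}
The constants do not depend on $d$, on $F$ or on the distribution.
\end{theorem}

\begin{remark}
It is essential that the error is small in mean and not just in probability. Interpolation on the central Hamming weights gives a polynomial of degree $O(\sqrt{d\log(2/\varepsilon)})$ which agrees with the parity of $d$ bits outside a set of measure $\varepsilon$. All Fourier weight of the parity lies at degree $d$. For that weaker notion of approximation a quadratic gap does occur.
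\end{remark}

\begin{proof}
We begin with \eqref{eq:NSbound}. We may assume $\|F-p\|_1\leq1$, so that $\|p\|_1\leq2$. Write $1-\delta=e^{-s}$, where $s\leq2\delta$. Then $p-T_{1-\delta}p=\int_0^sT_{e^{-v}}Lp\,dv$, and Corollary~\ref{cor:Markov} gives $\|p-T_{1-\delta}p\|_1\leq4\Lambda_k\delta$. Hence
\[
\NS_\delta(F)\leq\tfrac12\|F-T_{1-\delta}F\|_1\leq\|F-p\|_1+2\Lambda_k\delta .
\]

To prove \eqref{eq:degrees}, let $k=\deg_1(F,\varepsilon)$ and choose $p$ of degree at most $k$ with $\|F-p\|_1\leq\varepsilon$. If $k=0$, we may take $p\in[-1,1]$. Then $\|F-p\|_2^2\leq2\varepsilon$ and the claim holds. Let now $k\geq1$ and set
\[
R=2\log(6/\varepsilon),\qquad s=\frac1{4R\Lambda_k},\qquad G(u)=T_{\exp(-su^2)}\,p\quad(u\in\C).
\]
Expanding $G(u)=\sum_j(-su^2)^jL^jp/j!$ and using Corollary~\ref{cor:Markov}, we find
\[
\|G(u)\|_1\leq e^{s\Lambda_k|u|^2}\|p\|_1\leq2e^{|u|^2/(4R)}.
\]
Let $U$ and $w$ be as in Proposition~\ref{prop:sampling} below, and define the operator
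\[
\mathcal A=\E\big[w(U)\,T_{\exp(-sU^2)}\big].
\]
That proposition, applied to $G/2$, shows that $\|p-\mathcal Ap\|_1\leq6e^{-R/2}=\varepsilon$. Since $|w|\leq\pi$, the operator $\mathcal A$ has norm at most $\pi$ on $L^1$ and on $L^\infty$. Consequently
\begin{equation}
\label{eq:FAF}
\|F-\mathcal AF\|_2^2\leq\|F-\mathcal AF\|_\infty\|F-\mathcal AF\|_1\leq(1+\pi)(2+\pi)\varepsilon .
\end{equation}
On the other hand, $|U|\geq1/2$. Thus $\mathcal A$ multiplies $F_\ell$ by a number of modulus at most $\pi e^{-s\ell/4}$, and \eqref{eq:FAF} implies
\[
\sum_{\ell\geq16/s}\|F_\ell\|_2^2\leq\frac{(1+\pi)(2+\pi)}{(1-\pi e^{-4})^2}\,\varepsilon\leq25\varepsilon .
\]
Finally, $16/s=128\Lambda_k\log(6/\varepsilon)=C_{\mathrm{deg}}k^\kappa\log(6/\varepsilon)$.
\end{proof}

The proof above recovers a polynomial from smoothed copies of itself. The smoothing scale follows a fixed heavy-tailed law, and the importance weights are bounded. The formula used is a variant of classical sampling series with a Gaussian multiplier, see for instance \cite{SS07}. We include a proof because we need the bound on the weights.

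\begin{proposition}
\label{prop:sampling}
Let $R\geq1$. Let $G$ be an entire function with values in a finite-dimensional complex normed space such that $\|G(u)\|\leq e^{|u|^2/(4R)}$ for all $u\in\C$. Let $U$ have the law $\P(U=u)=(\pi u)^{-2}$, $u\in\Z+\frac12$, and for such $u$ set
\[
w(u)=\frac{\pi\,e^{-u^2/R}\sin u}{\sin(\pi u)} .
\]
Then $|w|\leq\pi$ and $\|G(0)-\E[w(U)G(U)]\|\leq3e^{-R/2}$.
\end{proposition}

\begin{proof}
The bound on $w$ is immediate. Consider the meromorphic function
\[
\Psi(u)=\frac{e^{-u^2/R}\sin u}{u^2\cos(\pi u)}\,G(u).
\]
Its residue at $0$ is $G(0)$. Its residue at $u\in\Z+\frac12$ is $-(\pi u)^{-2}w(u)G(u)$, and it has no other poles. We integrate $\Psi$ over the boundary of the rectangle $|\mathrm{Re}\,u|\leq M$, $|\mathrm{Im}\,u|\leq R$, where $M$ is an integer. On the vertical sides $|\cos(\pi u)|\geq1$, so their contribution tends to $0$ as $M\to\infty$. For $u=x\pm iR$ we have
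\[
|\sin u|\leq e^R,\qquad|\cos(\pi u)|\geq\sinh(\pi R)\geq\tfrac13e^{\pi R},\qquad|e^{-u^2/R}|\,\|G(u)\|\leq e^{5R/4}.
\]
The sum of all residues therefore has norm at most
\[
\frac{2}{2\pi}\int_\R\frac{3e^{(9/4-\pi)R}}{x^2+R^2}\,dx=\frac3R\,e^{(9/4-\pi)R}\leq3e^{-R/2}.\qedhere
\]
\end{proof}

\section{Learning on the hypercube}
\label{sec:Learning}

We now turn Theorem~\ref{thm:degrees} into statements about learning. Section~\ref{subsec:Problem} fixes the model, Section~\ref{subsec:Lower} gives lower bounds and Section~\ref{subsec:Combinations} gives an upper bound.

\subsection{Formulation of the learning problem}
\label{subsec:Problem}

Let $\mathcal C$ be a class of functions $\Gamma_n\to\{-1,1\}$. A labelled example $(X,Y)$ has $X$ uniform on $\Gamma_n$, while the conditional law of $Y\in\{-1,1\}$ is arbitrary. A classifier $H$ has excess error at most $\eta$ if
\[
\P(H(X)\neq Y)\leq\min_{c\in\mathcal C}\P(c(X)\neq Y)+\eta .
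\]
We consider two kinds of methods.
\begin{itemize}
\item A \textit{statistical query algorithm} with tolerance $\tau$ adaptively chooses functions $\psi\colon\Gamma_n\times\{-1,1\}\to[-1,1]$. For each of them it receives a number within $\tau$ of $\E[\psi(X,Y)]$. It learns $\mathcal C$ with excess error $\eta$ if, for every law of the labels and all admissible answers, it returns such a classifier with probability at least $1/2$.
\item A \textit{random feature model} of width $N$ is the span $V$ of $N$ random functions on $\Gamma_n$ whose joint law does not depend on the target. Networks with $N$ randomly generated hidden nodes are an example. The output weights are not constrained.
\end{itemize}
For $F\colon\Gamma_d\to\{-1,1\}$ we denote by $\mathcal C_n(F)$ the class of all functions $x\mapsto F(x_{i_1},\ldots,x_{i_d})$ on $\Gamma_n$ with distinct indices $i_1,\ldots,i_d$.

\subsection{Lower bounds from the Fourier spectrum}
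\label{subsec:Lower}

\begin{theorem}
\label{thm:lower}
Let $F\colon\Gamma_d\to\{-1,1\}$, $\varepsilon\in(0,1]$ and $n\geq4d^2$. Suppose that $m=\deg_2(F,25\varepsilon)\geq1$ and set
\[
k_0=\left(\frac{m}{C_{\mathrm{deg}}\log(6/\varepsilon)}\right)^{200/399}.
\]
\begin{itemize}
\item[(i)] If a statistical query algorithm learns $\mathcal C_n(F)$ with excess error $\varepsilon/4$ from at most $q$ queries of tolerance $\tau$, then
\[
q\tau^{-2}+4\varepsilon^{-2}\geq\tfrac12\,n^{k_0/2}.
\]
\item[(ii)] If a random feature model $V$ of width $N$ satisfies $\E[\min_{v\in V}\|c-v\|_1]\leq\varepsilon/4$ for every $c\in\mathcal C_n(F)$, then
\[
N\geq\frac\varepsilon4\,n^{k_0/6}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The passage from $L^1$ degree to (i) is the argument of \cite{DFTWW15}, which we repeat with the designs of \cite{NW94}. What is new is that the bound is expressed through the $L^2$ degree with an exponent above $1/2$. For dimension lower bounds of type (ii) under the square loss we refer to \cite{KMS20}.
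\end{remark}

\begin{proof}
Let $k=\deg_1(F,\varepsilon)$. Theorem~\ref{thm:degrees} gives $k\geq k_0>0$, so $1\leq k\leq d$. The $L^1$ distance from $F$ to the polynomials of degree less than $k$ exceeds $\varepsilon$. By duality there is $g\colon\Gamma_d\to[-1,1]$ which is orthogonal to these polynomials and satisfies $\E[Fg]>\varepsilon$.

Choose a prime $P\in[\sqrt n,2\sqrt n]$. Then $P\geq d$ and $dP\leq n$, so we can label $dP$ of the coordinates by $\{1,\ldots,d\}\times\mathbb F_P$. For a polynomial $h$ over $\mathbb F_P$ of degree less than $k$, let $F^h$ and $g^h$ be the functions $F$ and $g$ applied to the coordinates $(i,h(i))$, $i=1,\ldots,d$. There are $M=P^k\geq n^{k_0/2}$ such polynomials. Two distinct ones select fewer than $k$ common coordinates, so the functions $g^h$ are pairwise orthogonal. Their $L^2$ norms are at most $1$, and Bessel's inequality gives
\begin{equation}
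\label{eq:Bessel}
\sum_h\E[v\,g^h]^2\leq\|v\|_2^2\qquad\text{for every }v\colon\Gamma_n\to\R .
\end{equation}

\textit{Proof of (i):} Consider labels with $\E[Y\,|\,X]=g^h(X)$. The error of $F^h$ is less than $(1-\varepsilon)/2$, so a successful output $H$ must satisfy $\E[Hg^h]>\varepsilon/2$. Each query can be written as $\psi_0(x)+y\psi_1(x)$ with $|\psi_1|\leq1$. We answer it by $\E[\psi_0]$ when this is admissible, and by the exact value otherwise.

Fix the internal randomness and run the algorithm with the answers $\E[\psi_0]$, which are exact for independent uniform labels. By \eqref{eq:Bessel}, there are at most $q\tau^{-2}$ indices $h$ for which one of these answers is inadmissible. There are at most $4\varepsilon^{-2}$ indices for which the output of this run satisfies $\E[Hg^h]>\varepsilon/2$. For all other $h$ the algorithm fails. Averaging over the internal randomness gives $q\tau^{-2}+4\varepsilon^{-2}\geq M/2$.

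\textit{Proof of (ii):} Fix a realization of $V$. By Auerbach's lemma, $V$ has a basis $(v_i)$ with $\|v_i\|_1=1$ in which each coefficient of any $v\in V$ has modulus at most $\|v\|_1$. By Markov's inequality the set $B=\{\sum_i|v_i|\leq4N/\varepsilon\}$ has probability at least $1-\varepsilon/4$. Moreover, $\|\mathbf 1_Bv_i\|_2^2\leq4N/\varepsilon$. A best approximation $v\in V$ of $F^h$ has $\|v\|_1\leq2$, and so
\[
\|F^h-v\|_1\geq\E[\mathbf 1_B(F^h-v)g^h]\geq\frac{3\varepsilon}4-2\sum_i\big|\E[\mathbf 1_Bv_ig^h]\big| .
\]
We average over $h$, use \eqref{eq:Bessel} and then average over $V$. This yields
\[
\frac\varepsilon4\geq\frac{3\varepsilon}4-2N\sqrt{\frac{4N}{\varepsilon M}},
\]
that is, $N\geq\varepsilon M^{1/3}/4$.
\end{proof}

\subsection{Application to Boolean combinations}
\label{subsec:Combinations}

A product of $L^1$ approximations need not approximate the product. An $L^1$ degree bound for a class therefore does not directly give one for intersections or other combinations of its concepts. The following corollary provides such a bound at subquadratic cost.

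\begin{corollary}
\label{cor:combinations}
Let $\varepsilon\in(0,1]$ and let $r,k\geq1$ be integers. Suppose that $F^1,\ldots,F^r$ take values in $\{-1,1\}$ and satisfy $\deg_1(F^i,\varepsilon^2/(8r))\leq k$. Then for every $\Phi\colon\Gamma_r\to\{-1,1\}$ the function $F=\Phi(F^1,\ldots,F^r)$ satisfies
\[
\deg_1(F,\varepsilon)\leq\deg_2(F,\varepsilon^2)\leq16\,r\,\Lambda_k\,\varepsilon^{-2}.
\]
This holds in each of the settings (C), (P) and (G).
\end{corollary}

\begin{remark}
If all concepts of a class on $\Gamma_n$ satisfy $\deg_1(\cdot,\varepsilon)\leq m$, then $L^1$ polynomial regression attains excess error $O(\varepsilon)$ in time polynomial in $n^m$ and $1/\varepsilon$ \citep{KKMS08}. The combinations in Corollary~\ref{cor:combinations} are thus agnostically learnable in time $n^{O(rk^{1.995}/\varepsilon^2)}$.
\end{remark}

\begin{proof}
Let $\delta=\varepsilon^2/(16r\Lambda_k)$. By \eqref{eq:NSbound} we have $\NS_\delta(F^i)\leq\varepsilon^2/(4r)$ for each $i$. A union bound, as in \cite{KOS04}, gives $\NS_\delta(F)\leq\varepsilon^2/4$. For $\ell\geq1/\delta$ we have $1-(1-\delta)^\ell\geq1/2$. Hence \eqref{eq:NS} implies
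\[
\sum_{\ell\geq1/\delta}\|F_\ell\|_2^2\leq4\,\NS_\delta(F)\leq\varepsilon^2 .
\]
This proves the second inequality. The first one follows from $\|\cdot\|_1\leq\|\cdot\|_2$.
\end{proof}

\section{Learning under Gaussian marginals}
\label{sec:Gaussian}

We finally return to the setting of \eqref{eq:DKPZ}. The learning problem is that of Section~\ref{subsec:Problem}, with $X$ standard Gaussian on $\R^n$. For $F\colon\R^d\to\{-1,1\}$ let $\mathcal G_n(F)$ be the class of all functions $x\mapsto F(Ax)$, where $A\in\R^{d\times n}$ has orthonormal rows.

We use the following result, which is \citet[Theorem~1.4]{DKPZ21}. Suppose that
\begin{equation}
\label{eq:regime}
d\leq n^{a_0}\qquad\text{and}\qquad\varepsilon\geq n^{-c_0},
\end{equation}
where $a_0\in(0,1/2)$ is a constant and $c_0>0$ is a sufficiently small constant. Let $k$ be the least degree of a polynomial $p$ with $\|F-p\|_1<2\varepsilon$. Then every statistical query algorithm which learns $\mathcal G_n(F)$ with excess error $\varepsilon$, with high probability, makes at least $2^{n^{\Omega(1)}}$ queries or uses tolerance at most $n^{-\Omega(k)}$.

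\begin{corollary}
\label{cor:Gaussian}
Let $\varepsilon\in(0,1/2]$ and assume \eqref{eq:regime}. Every statistical query algorithm which learns $\mathcal G_n(F)$ with excess error $\varepsilon$, with high probability, makes at least $2^{n^{\Omega(1)}}$ queries or uses tolerance at most $n^{-\Omega(k_0)}$. Here $k_0$ may be chosen in either of the following ways.
\begin{itemize}
\item[(i)] If $\NS_\delta(F)\geq4\varepsilon$ for some $\delta\in(0,1/2]$, then $k_0=(\varepsilon/\delta)^{200/399}$.
\item[(ii)] If $\sum_{\ell\geq m}\|F_\ell\|_2^2>50\varepsilon$ for some integer $m\geq1$, then $k_0=(m/\log(3/\varepsilon))^{200/399}$.
\end{itemize}
\end{corollary}

\begin{remark}
For constant $\varepsilon$ the bound \eqref{eq:DKPZ} yields an exponent of order $\delta^{-1/2}$ at best. The exponent in (i) is larger by a positive power of $1/\delta$, and no assumption on $F$ other than its noise sensitivity is used.
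\end{remark}

\begin{proof}
Let $k$ and $p$ be as in the result quoted above. It suffices to show that $k$ is at least an absolute constant times $k_0$.

\textit{Proof of (i):} By \eqref{eq:NSbound} we have $2\varepsilon>4\varepsilon-2\Lambda_k\delta$. Thus $\Lambda_k>\varepsilon/\delta$, and \eqref{eq:Lambda} gives $k>(2e)^{-\gamma}k_0/500$.

\textit{Proof of (ii):} The hypothesis gives $\deg_2(F,50\varepsilon)\geq m$, while $\deg_1(F,2\varepsilon)\leq k$. Applying \eqref{eq:degrees} with $2\varepsilon$ in place of $\varepsilon$, we obtain $m\leq C_{\mathrm{deg}}k^\kappa\log(3/\varepsilon)$. Hence $k\geq C_{\mathrm{deg}}^{-\gamma}k_0$.
\end{proof}

\end{document}
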